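# A SHORT PROOF OF THE CONVERGENCE OF VARIANCE EXPLODING DIFFUSION MODELS UNDER THE MANIFOLD HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Variance exploding (VE) diffusion models generate samples by discretizing a reverse SDE or a probability flow ODE. The main theorem of *The Convergence of Variance Exploding Diffusion Models under the Manifold Hypothesis* bounds the Wasserstein error of both samplers for compactly supported data. Its proof, like later and shorter Wasserstein analyses, compares the sampler with a continuous reverse process. We prove the theorem without that process. A step of the sampler moves towards the posterior mean of the data. We show that replacing this mean by the data point itself changes the law only to second order, and that the modified step is explicit. One argument covers both samplers, with no stochastic calculus, no time derivative of the score, no moment estimate for the iterates and no change of variables. It recovers the original constants and removes the term of order $1/2$ in the stepsize.

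## 1 INTRODUCTION

A diffusion model adds Gaussian noise to data and then removes it with the help of the score $\nabla\log q_t$ of the noisy marginals. The noise can be removed by a reverse SDE or by a probability flow ODE (PFODE) (Song et al., 2021b). In VE models the variance of the noise grows with the time horizon (Karras et al., 2022). Under the manifold hypothesis the data need not have a density, so the error is measured in Wasserstein distance.

Anonymous (n.d.), called *the source* below, studies a VE process with a small drift and an unbounded diffusion coefficient; see also Yang et al. (2024). Its main theorem (Theorem 2 there) bounds the $W_1$ error of the exponential integrator with the exact score, for both samplers. Following De Bortoli (2022), the proof combines a stochastic Alekseev–Gröbner formula with estimates of a tangent process, of the time derivative of the score, and of the moments and increments of the iterates.

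The simplest earlier Wasserstein argument that we know is that of Beyler and Bach (2025). It needs no tangent process, but it still follows the score along exact reverse trajectories, once for the ODE and once for the SDE. The theorem itself mentions only a Markov chain and the data distribution. This suggests a question:

*Can the guarantee be proved from the forward marginals alone, by one elementary argument for both samplers?*

We show that it can. Let $U$ be a noisy observation of a data point $X$. The vectors $U+h\,\mathbb E[X\mid U]$ and $U+hX$ are at distance of order $h$, but their laws are within $O(h^2)$. The first vector is a step of the sampler, up to scaling and independent noise. The second is again a noisy observation of a multiple of $X$. Our contributions are as follows.

1. We prove this replacement estimate from the defining property of conditional expectation, the Lipschitz bound for the posterior mean and the cost of shifting a Gaussian (Lemma 2).
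2. We deduce one first-order bound for all noise schedules and all samplers between the PFODE and the reverse SDE (Theorem 2).
3. We obtain the main theorem of the source with smaller constants (Theorem 1). Its early stopping term needs the normalization $\int_0^\delta\beta_t\,dt\le\delta$. The source uses this in its proof without stating it, and the printed bound can fail without it. Our statement also covers schedules that violate it.

## 2 RELATED WORK

We first discuss Wasserstein analyses, then discrete-time analyses in other metrics, and finally the ideas that we borrow.

**Analyses along the reverse process.** De Bortoli (2022) introduces the tangent method for compactly supported data. Beyler and Bach (2025) treat Euler schemes for the heat flow in $W_2$ and obtain first-order rates for both samplers. They bound the Lipschitz constant of a step and add up local errors. We use the same outer recursion, but a different local estimate. Koike (2026) works with the Föllmer process. Brosse and Dalalyan (2026) and Vardanyan and Dalalyan (2027) estimate local errors along the probability flow.

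**Analyses in discrete time.** Li et al. (2023), Li and Yan (2024) and Liang et al. (2025) obtain total variation bounds by comparing densities. Aghapour and Bayraktar (2026, Lemma 2) give a concise one-step estimate of this kind. They remove the common noise, show that the step is a smooth bijection, change variables, and bound the density ratio by Jensen's inequality and a determinant estimate. In its own metric this method avoids the exponential factor of the theorem considered here. Passing to $W_1$ requires further control of the tails of the sampler. Reeves and Pfister (2025) compare a stochastic sampler with an explicit process driven by the data point, in relative entropy. Our comparison is in the same spirit, but it does not need the sampler to inject noise.

**Borrowed ideas.** Lemma 1 is standard: it consists of Tweedie's formula (Efron, 2011) and the covariance bound used by De Bortoli (2022). The rescaling of the iterates appears in Song et al. (2021a) and Karras et al. (2022). Exchanging variables whose moments match goes back to Lindeberg (1922). In continuous time, replacing a velocity by its conditional expectation preserves the marginals, which is the principle behind rectified flow (Liu et al., 2023). Lemma 2 is a finite-step version of that principle. We have not seen this lemma or its proof elsewhere.

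## 3 THE VARIANCE EXPLODING DIFFUSION MODEL

This section recalls the setting of the source.

### 3.1 The Forward Process

Let $\beta_t$ be continuous on $[0,T]$ and positive for $t>0$, let $\tau>0$, and put $I_t=\int_0^t\beta_v\,dv$. The forward process is
$$d\mathbf X_t=-\tau^{-1}\beta_t\mathbf X_t\,dt+\sqrt{2\beta_t}\,d\mathbf B_t,\qquad \mathbf X_0\sim q_0 .$$
We use only its marginals. With independent $X\sim q_0$ and $Z\sim\mathcal N(0,\mathbf I)$ in $\mathbb R^d$, they are
$$q_t=\operatorname{Law}(m_tX+\sigma_tZ),\qquad m_t=e^{-I_t/\tau},\qquad \sigma_t^2=\tau(1-m_t^2).$$
The noise-to-signal ratio $s_t=\sigma_t/m_t$ satisfies
$$s_t^2=\tau(m_t^{-2}-1),\qquad \frac{d}{dt}\log s_t=\frac{\beta_t}{\sigma_t^2},\qquad \frac1{\sigma_t^2}=\frac1\tau+\frac1{s_t^2},\qquad \sigma_t^2\le 2I_t\le s_t^2. \tag{1}$$

**Assumption 1.** *The support of $q_0$ lies in a compact set $\mathcal M$ that contains $0$ and has diameter $R>1$.*

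In particular $\|X\|\le R$. We write $r_t=R/s_t$.

### 3.2 The Discretized Reverse Process

Fix a grid $0=t_0<\dots<t_K=T-\delta$ with $\delta>0$. Put $\gamma_k=t_{k+1}-t_k$ and $\bar\gamma_K=\max_{k<K}\gamma_k$. For $\eta\in[0,1]$, the exponential integrator starts from $q_\infty^\tau=\mathcal N(0,\sigma_T^2\mathbf I)$. On $[t_k,t_{k+1}]$ it solves the linear equation
$$d\widetilde{\mathbf Y}_t=\beta_{T-t}\big\{\widetilde{\mathbf Y}_t/\tau+(1+\eta^2)\nabla\log q_{T-t_k}(\widetilde{\mathbf Y}_{t_k})\big\}dt+\eta\sqrt{2\beta_{T-t}}\,d\mathbf B_t .$$
Both arguments of the score are frozen, as in Proposition 1 of the source. The reverse SDE is $\eta=1$, and the PFODE is $\eta=0$.

A subscript $[k]$ will mean the forward time $T-t_k$. With $a_k=m_{[k+1]}/m_{[k]}$ and independent standard Gaussian vectors $\xi_k$, the iterates $Y_k=\widetilde{\mathbf Y}_{t_k}$ are
$$Y_{k+1}=a_kY_k+(1+\eta^2)\tau(a_k-1)\nabla\log q_{[k]}(Y_k)+\eta\sqrt{\tau(a_k^2-1)}\,\xi_k. \tag{2}$$
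From now on we use only this recursion. The main theorem concerns two regimes, indexed by $i\in\{1,2\}$.

**Assumption 2.** *We have $\bar\beta\ge1$, $T\ge1$, $\tau\in[T,T^2]$, and one of the following.*

- *Aggressive regime ($i=1$): $\eta=1$ and $\beta_t=t^2$.*
- *Conservative regime ($i=2$): $\eta=0$, and either $\beta_t=t$ or $1/\bar\beta\le\beta_t\le\max\{\bar\beta,t\}$ on $[0,T]$.*

We list $\beta_t=t$ separately because the source uses it although it has no positive lower bound. We do not need the source's further conditions that $\beta_t$ be monotone and $I_T/\tau$ be bounded.

**Notations.** The law of $Y_K$ is $R_K^{q_\infty^\tau}$. Norms are Euclidean for vectors and spectral for matrices. For random vectors, $W_1(A,B)$ is the distance between their laws. By Kantorovich–Rubinstein duality and mollification, it equals the supremum of $|\mathbb Ef(A)-\mathbb Ef(B)|$ over $f\in C^1$ with $\|\nabla f\|\le1$. We also use the Gaussian shift bound
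$$\operatorname{TV}\big(\mathcal N(x,s^2\mathbf I),\mathcal N(y,s^2\mathbf I)\big)=\mathbb P\Big(|Z_1|\le\frac{\|x-y\|}{2s}\Big)\le\frac{\|x-y\|}{2s}. \tag{3}$$

## 4 THE UNIFIED ANALYSIS BY REPLACEMENT

Section 4.1 states the guarantees, and Section 4.2 presents the two lemmas behind them. The complete proofs are in Appendices A–C.

### 4.1 The Convergence Guarantee

Put $\delta_*=\max\{\delta,I_\delta\}$, $n_1=e^{-T/2}$, $n_2=1$, and
$$\Lambda_i=\frac{\bar\beta}{\delta^{4-i}}+\frac1\tau,\qquad \kappa_i=\max\{\bar\beta,T^{3-i}\}\Lambda_i,\qquad E_i=\exp\Big[\frac{R^2\Lambda_i}2\Big].$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that $\delta\le1/32$ and that $\gamma_k\sup_{v\in[T-t_{k+1},T-t_k]}\beta_v/\sigma_v^2\le1/28$ for all $k<K$. Then, with $C(\tau)=7R^3+\sqrt{\tau d}$,*
$$W_1\big(R_K^{q_\infty^\tau},q_0\big)\le C(\tau)\,T E_i\kappa_i^2\Lambda_i\,\bar\gamma_K+E_i\frac{R\,n_i}{\sqrt\tau}+\Big(\frac{R\delta_*}{\tau}+2\sqrt{d\delta_*}\Big). \tag{4}$$

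In this notation, Theorem 2 of the source asserts the bound
$$C_i(\tau)\,TE_i\,e^{(i-1)/2}\kappa_i^2\big(\Lambda_i\bar\gamma_K+\bar\gamma_K^{1/2}\big)+E_i\frac{\bar D\,n_i}{\sqrt\tau}+2\Big(\frac R\tau+\sqrt d\Big)\sqrt\delta. \tag{5}$$
Here $\bar D=d\|\operatorname{Cov}X\|+\|\mathbb EX\|+R\ge R$. The constants $C_i(\tau)$, defined in its Lemmas 9 and 11, satisfy
$$C_i(\tau)\ge(2R^2+4)\sqrt{111R^2+13\tau d}\ge C(\tau).$$
So the first two terms of (4) are at most those of (5). The same holds for the third term whenever $I_\delta\le\delta$.

**Remark 1.** The condition $I_\delta\le\delta$ holds for $\beta_t=t^2$, for $\beta_t=t$, and for every schedule with $\beta_t\le1$ on $[0,\delta]$. The source uses it in the proof of its Lemma 19. Some such condition is necessary, since (5) can fail for $\beta_t\equiv8$ (Appendix D).

Theorem 1 follows by inserting the two regimes into a bound that holds for every schedule.

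**Theorem 2.** *Let Assumption 1 hold and let $\eta\in[0,1]$. Suppose that $\ell_k:=\int_{T-t_{k+1}}^{T-t_k}\beta_v\sigma_v^{-2}\,dv\le1/10$ for all $k<K$. Then*
$$W_1\big(R_K^{q_\infty^\tau},q_\delta\big)\le e^{r_\delta^2/3}\Big[m_\delta R\Big(\frac{s_\delta}{s_T}\Big)^{1+\eta^2}+\big(3R+2Rr_\delta^2+3\sigma_T\sqrt d\big)\sum_{k<K}\ell_k^2\Big]. \tag{6}$$

**Remark 2.** The source controls the initial error through its Theorem 1, which states $\operatorname{TV}(q_T,q_\infty^\tau)\le\sqrt{m_T}\bar D/\sigma_T$. We do not need that result, although conditioning on $X$ in (3) gives the stronger bound $m_TR/(2\sigma_T)$. For $\beta_t=t^2$ and $\tau=T^2$, the factor $\sqrt{m_T}$ is only $e^{-T/6}$. The stated factor $e^{-T/2}$ comes here from the exponent $1+\eta^2=2$ in (6).

### 4.2 The Discussion on the Replacement Argument

Fix $t>0$. Let $U=X+s_tZ$, and define the denoiser $D_t(u)=\mathbb E[X\mid U=u]$.

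**Lemma 1.** *Under Assumption 1, $D_t$ is smooth, and for all $u\in\mathbb R^d$ and $x\in\mathcal M$,*
$$\nabla\log q_t(m_tu)=\frac{m_t}{\sigma_t^2}\big(D_t(u)-u\big),\qquad \|x-D_t(u)\|\le R,\qquad \|\nabla D_t(u)\|\le\frac{r_t^2}4 .$$

By the first identity, the rescaled iterates $x_k=Y_k/m_{[k]}$ satisfy
$$x_{k+1}=(1-\theta_k)x_k+\theta_kD_{[k]}(x_k)+\eta\sqrt{s_{[k]}^2-s_{[k+1]}^2}\;\xi_k, \tag{7}$$
with an explicit weight $\theta_k$ close to $(1+\eta^2)\ell_k$.

Suppose that $x_k=X+s_{[k]}Z$ has exactly the intended law, and replace $D_{[k]}(x_k)$ by $X$ in (7). The result is $X$ plus independent Gaussian noise, whose variance is $s_{[k+1]}^2$ up to a relative error of second order. The next lemma bounds the cost of the replacement.

**Lemma 2 (Replacement).** *Under Assumption 1, for every $h\ge0$,*
$$W_1\big(U+hD_t(U),\;U+hX\big)\le h^2R\Big(\frac{r_t}2+\frac{r_t^2}8\Big).$$

The lemma does not involve $\eta$, so the two samplers need no separate treatment. Each step is Lipschitz by Lemma 1, and the product of the Lipschitz bounds telescopes. Adding the local errors then gives Theorem 2.

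The table compares the ingredients of the available routes to a Wasserstein bound.

| Ingredient | The source | Beyler and Bach | Density comparison | This proof |
|---|---|---|---|---|
| Exact reverse SDE or ODE | yes | yes | no | no |
| Stochastic calculus | yes | yes | no | no |
| Time variation of the score | yes | per sampler | no | no |
| Moments or tails of the iterates | yes | no | to pass to $W_1$ | no |
| Change of variables, determinant | no | no | yes | no |
| Lipschitz stability | tangent process | one step | no | one step |

## 5 CONCLUSION

The $W_1$ guarantee for VE samplers follows from one comparison: in a single step, the posterior mean may be replaced by the data point at second-order cost. This removes the continuous reverse process from the proof and gives a first-order bound for all $\eta\in[0,1]$.

**Future Work.** Like the theorem it reproves, our result assumes the exact score and is exponential in $R^2/\sigma_\delta^2$. We have not treated the separate total variation bound for learned scores in Corollary 1 of the source. It would be useful to know whether the replacement argument extends to $W_2$ or to higher-order integrators.

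## REFERENCES

A. Aghapour and E. Bayraktar. Why diffusion sampling can ignore ambient dimension: Rate-distortion bounds in KL and TV. arXiv:2605.07969, 2026.

Anonymous. The convergence of variance exploding diffusion models under the manifold hypothesis. Manuscript under double-blind review, n.d.

E. Beyler and F. Bach. Convergence of deterministic and stochastic diffusion-model samplers: A simple analysis in Wasserstein distance. arXiv:2508.03210, 2025.

N. Brosse and A. S. Dalalyan. Universal local error and realized amplification for the first-order EDM predictor. arXiv:2610.10190, 2026.

V. De Bortoli. Convergence of denoising diffusion models under the manifold hypothesis. *Transactions on Machine Learning Research*, 2022.

B. Efron. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106:1602–1614, 2011.

T. Karras, M. Aittala, T. Aila, and S. Laine. Elucidating the design space of diffusion-based generative models. *NeurIPS*, 2022.

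Y. Koike. Wasserstein bounds for denoising diffusion probabilistic models via the Föllmer process. arXiv:2605.18069, 2026.

G. Li, Y. Wei, Y. Chen, and Y. Chi. Towards faster non-asymptotic convergence for diffusion-based generative models. arXiv:2306.09251, 2023.

G. Li and Y. Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. arXiv:2409.18959, 2024.

J. Liang, Z. Huang, and Y. Chen. Low-dimensional adaptation of diffusion models: Convergence in total variation. arXiv:2501.12982, 2025.

J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 15:211–225, 1922.

X. Liu, C. Gong, and Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. *ICLR*, 2023.

G. Reeves and H. D. Pfister. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.

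J. Song, C. Meng, and S. Ermon. Denoising diffusion implicit models. *ICLR*, 2021a.

Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021b.

E. Vardanyan and A. Dalalyan. Wasserstein guarantees for DDIM with randomized score estimators. arXiv:2612.49447, 2027.

R. Yang, Z. Wang, B. Jiang, and S. Li. Leveraging drift to improve sample complexity of variance exploding diffusion models. *NeurIPS*, 2024.

## APPENDIX

## A THE PROOF OF THE REPLACEMENT LEMMA

We drop the subscript $t$ in this section.

**Proof of Lemma 1.** The conditional law of $X$ given $U=u$ is proportional to $e^{-\|u-x\|^2/(2s^2)}q_0(dx)$. Its normalizing constant is a fixed multiple of the density $q_t(mu)$. Since $\mathcal M$ is compact, we may differentiate under the integral. This gives the score identity and
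$$\nabla D(u)=\operatorname{Cov}(X\mid U=u)/s^2 .$$
The projection of $X$ on a unit vector lies in an interval of length $R$, so its conditional variance is at most $R^2/4$. Finally, $D(u)$ is an average of points of $\mathcal M$, each within distance $R$ of $x$. ∎

**Proof of Lemma 2.** Let $f\in C^1$ with $\|\nabla f\|\le1$. For $v\in[0,h]$, put
$$U_v=U+vX,\qquad \varphi(v)=\mathbb E f\big(U_v+(h-v)D(U_v)\big).$$
Then $\varphi(0)=\mathbb Ef(U+hD(U))$ and $\varphi(h)=\mathbb Ef(U+hX)$. Write $g_v(u)=\nabla f(u+(h-v)D(u))$. The integrand has a bounded derivative in $v$, so
$$\varphi'(v)=\mathbb E\big\langle g_v(U_v),X-D(U_v)\big\rangle+(h-v)\,\mathbb E\big\langle g_v(U_v),\nabla D(U_v)X\big\rangle .$$
By Lemma 1, the second term is at most $(h-v)Rr^2/4$ in absolute value.

The first term is $\mathbb E\psi(X,U_v)$, where $\psi(x,u)=\langle g_v(u),x-D(u)\rangle$ satisfies $|\psi|\le R$ on $\mathcal M\times\mathbb R^d$. Since $D(U)=\mathbb E[X\mid U]$, we have $\mathbb E\psi(X,U)=0$. Given $X$, the vectors $U$ and $U_v$ are Gaussian with covariance $s^2\mathbf I$, and their means are at most $vR$ apart. Hence (3) gives
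$$|\mathbb E\psi(X,U_v)|=|\mathbb E\psi(X,U_v)-\mathbb E\psi(X,U)|\le2R\cdot\frac{vR}{2s}=vRr .$$
Thus $|\varphi'(v)|\le vRr+(h-v)Rr^2/4$. Integrating over $[0,h]$ proves the lemma. ∎

## B THE PROOF OF THE GUARANTEE FOR A GENERAL SCHEDULE

**Proof of Theorem 2.** In Steps 1–3 we fix $k$. Unprimed quantities are taken at time $T-t_k$, and primed quantities at time $T-t_{k+1}$.

*Step 1: the coefficients.* Put
$$b=\frac m{m'},\qquad w=1-\frac{s'}s,\qquad \alpha=\frac{\tau(1-b)}{\sigma^2},\qquad \theta=(1+\eta^2)\alpha .$$
By (1), we have $w=1-e^{-\ell_k}\le\ell_k\le1/10$ and
$$s^2-s'^2=\frac{\tau(1-b^2)}{m^2}=(1+b)\,\alpha s^2 . \tag{8}$$
Dividing (2) by $m'$ and using Lemma 1 gives (7) with this $\theta$.

Since $\sigma'\le\sigma\le\sqrt\tau$, we have $1-w\le b\le1$ and $\alpha\ge1-b$. By (8), $\alpha=w(2-w)/(1+b)$, so $w-w^2/2\le\alpha\le w$. Therefore
$$\theta\le2w\le\tfrac15,\qquad 1-\theta\le b,\qquad 1-\theta\le(1-w)^{1+\eta^2}+w^2, \tag{9}$$
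where the last bound uses Bernoulli's inequality.

Put $h=\theta/(1-\theta)\le5w/2$. The step (7) is $u\mapsto F(u)+c\,\xi_k$, where
$$F(u)=(1-\theta)\big(u+hD(u)\big),\qquad c=\eta\sqrt{s^2-s'^2}.$$

*Step 2: one step from the exact law.* Let $U=X+sZ$ be independent of $\xi_k$. By Lemma 2, the $W_1$ distance from $F(U)+c\,\xi_k$ to
$$(1-\theta)(U+hX)+c\,\xi_k=X+(1-\theta)sZ+c\,\xi_k \tag{10}$$
is at most
$$\frac{\theta^2}{1-\theta}R\Big(\frac r2+\frac{r^2}8\Big)\le5w^2R\Big(\frac r2+\frac{r^2}8\Big)\le2w^2R(1+r^2).$$
The vector (10) has the law of $X+\tilde sZ$, where $\tilde s^2=(1-\theta)^2s^2+c^2$. By (8) and (9),
$$\tilde s^2-s'^2=s^2\theta\big(\theta-(1-b)\big)\in[0,\,4w^2s^2].$$
Hence $0\le\tilde s-s'\le2w^2s^2/s'\le3w^2s'$. Since $\mathbb E\|Z\|\le\sqrt d$, we obtain
$$W_1\big(F(U)+c\,\xi_k,\;X+s'Z\big)\le\varepsilon_k:=w^2\big(2R(1+r^2)+3s'\sqrt d\big). \tag{11}$$

*Step 3: propagation.* We have $r'^2-r^2=r^2\big((1-w)^{-2}-1\big)\ge2wr^2$. By Lemma 1, the Lipschitz constant of $F$ is therefore at most
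$$(1-\theta)\Big(1+\frac{hr^2}4\Big)\le(1-\theta)e^{5wr^2/8}\le(1-\theta)e^{(r'^2-r^2)/3}.$$
Let $\Delta_k=W_1(x_k,X+s_{[k]}Z)$. Couple $x_k$ and $U$ optimally, and apply the step to both with the same noise. With (11), this gives
$$\Delta_{k+1}\le(1-\theta)\,e^{(r'^2-r^2)/3}\Delta_k+\varepsilon_k . \tag{12}$$

*Step 4: summation.* Since $x_0$ has the law of $s_TZ$, we have $\Delta_0\le R$. The exponents in (12) telescope, so
$$\Delta_K\le e^{r_\delta^2/3}\Big[R\prod_{k<K}(1-\theta_k)+\sum_{k<K}\varepsilon_k\prod_{k<j<K}(1-\theta_j)\Big].$$
The second and third bounds in (9) give
$$\prod_{k<j<K}(1-\theta_j)\le\frac{m_{[k+1]}}{m_\delta},\qquad \prod_{k<K}(1-\theta_k)\le\Big(\frac{s_\delta}{s_T}\Big)^{1+\eta^2}+\sum_{k<K}w_k^2 .$$
For the latter, replace the factors $1-\theta_k$ by $(1-w_k)^{1+\eta^2}$ one at a time. All factors lie in $[0,1]$, so each replacement lowers the product by at most $w_k^2$.

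Finally, $m_ts_t=\sigma_t\le\sigma_T$ and $w_k\le\ell_k$, so
$$m_{[k+1]}\varepsilon_k\le\ell_k^2\big(2R(1+r_\delta^2)+3\sigma_T\sqrt d\big).$$
Since $W_1(R_K^{q_\infty^\tau},q_\delta)=m_\delta\Delta_K$ and $m_\delta\le1$, the bound (6) follows. ∎

## C THE PROOF OF THE GUARANTEE IN THE TWO REGIMES

**Proof of Theorem 1.** The stepsize condition gives $\ell_k\le1/28$, so Theorem 2 applies. We bound its two terms and then add $W_1(q_\delta,q_0)$.

*The discretization term.* In both regimes $I_\delta\ge\delta^{4-i}/(3\bar\beta)$. By (1), $s_\delta^{-2}\le\sigma_\delta^{-2}\le\frac32\Lambda_i$. Consequently
$$r_\delta^2\le\tfrac32R^2\Lambda_i,\qquad e^{r_\delta^2/3}\le E_i,\qquad \ell_k\le\tfrac32\kappa_i\gamma_k .$$
Since $\sum_k\gamma_k^2\le T\bar\gamma_K$ and $\Lambda_i\ge1024$, the second term of (6) is at most
$$\tfrac{27}4\big(R+R^3\Lambda_i+\sqrt{\tau d}\big)E_i\kappa_i^2T\bar\gamma_K\le C(\tau)\,TE_i\kappa_i^2\Lambda_i\bar\gamma_K .$$

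*The initial term.* Call the first term of (6) $A$. We claim that
$$A\le E_iRn_i/\sqrt\tau+\sigma_\delta/4. \tag{13}$$

- Let $\eta=1$ and $\beta_t=t^2$. Since $\tau\le T^2$ and $T\ge1$, we have $s_T^2\ge\tau(e^{2T/3}-1)\ge\tau e^{T/2}/2$. Since $\tau\ge1$, we have $s_\delta^2\le e^{2I_\delta}-1\le1/2$. Thus $A\le E_1Re^{-T/2}/\tau$.

- Let $\eta=0$ and $\beta_t=t$. By (1), $s_T\ge T\ge\sqrt\tau$ and $m_\delta s_\delta=\sigma_\delta\le1$. Thus $A\le E_2R/\sqrt\tau$.

- Let $\eta=0$ and $1/\bar\beta\le\beta_t\le\max\{\bar\beta,t\}$. Write $A=\sigma_\delta B$ with $B=e^{r_\delta^2/3}r_T$, and put $y=R^2\bar\beta/(2\delta)$. By (1),
$$r_\delta^2\le y,\qquad r_T^2\le\frac{R^2\bar\beta}{2T}\le\frac y{\sqrt\tau},\qquad \sigma_\delta\le\sqrt{2\bar\beta\delta}\le y .$$
Since $B\le\frac14+B^2$, we get $A\le\sigma_\delta/4+y^2e^y/\sqrt\tau$. Moreover $y^2e^y\le e^{3y}\le e^{y/\delta}\le E_2$.

This proves (13) in every case.

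*The early stopping term.* Coupling $X$ with $m_\delta X+\sigma_\delta Z$ gives $W_1(q_\delta,q_0)\le(1-m_\delta)R+\sigma_\delta\sqrt d$. Together with the remainder $\sigma_\delta/4$ from (13), this is at most
$$\frac{RI_\delta}\tau+\frac54\sqrt{2dI_\delta}\le\frac{R\delta_*}\tau+2\sqrt{d\delta_*}.$$
Adding the three estimates proves (4). ∎

## D THE NEED FOR A NORMALIZATION NEAR TIME ZERO

This section justifies Remark 1 and is not used in the proofs above.

Take $\eta=0$, $\beta_t\equiv\bar\beta=8$, $\tau=T$ and $\delta=1/32$. Let $q_0$ be uniform on two points at distance $R=2$, one of which is $0$. These choices satisfy the printed assumptions of the source, with $I_T/\tau=8$.

Fix $d$, let $\bar\gamma_K\to0$, and then let $T\to\infty$. The expression (5) tends to $2\sqrt{d\delta}$. By Theorem 2, $W_1(R_K^{q_\infty^\tau},q_\delta)$ tends to $0$.

On the other hand, $\sigma_\delta\to4\sqrt\delta$ and $\mathbb E\|Z\|\ge\sqrt{2d/\pi}$. Testing against the $1$-Lipschitz function $\|\cdot\|$ gives, for large $T$,
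$$W_1(q_\delta,q_0)\ge\sigma_\delta\,\mathbb E\|Z\|-2R\ge3\sqrt{d\delta}-4 .$$
This exceeds $2\sqrt{d\delta}$ when $d>512$. Hence the last term of (5) must depend on the size of $\beta_t$ near $0$, as the last term of (4) does.
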